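# On the Convergence of Modified Policy Iteration in Linear Quadratic Control without a Stabilizing Initial Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration (MPI) alternates a greedy policy update with finitely many policy evaluation steps. For the undiscounted linear quadratic regulator, existing convergence theorems for MPI restrict the initial value function or the length of the evaluation. The obstacle is that a greedy gain may be destabilizing, so that evaluating it makes the iterates grow exponentially. We prove that no such restriction is needed. For every stabilizable and detectable discrete-time problem, MPI converges from every positive semidefinite initial matrix and for every sequence of evaluation lengths, bounded or not. For controllable systems we give a number of iterations after which all gains are stabilizing, and a geometric rate. Neither depends on the evaluation lengths. We also prove global convergence in continuous time for evaluation horizons in any compact subinterval of $(0,\infty)$. The proofs start from the ratio monotonicity that Murthy, Moharrami and Srikant found for risk-sensitive MDPs. We strengthen it to a log-determinant inequality, which shows that the inverses of the MPI iterates are bounded below by value iteration steps, up to summable errors.

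## 1. Introduction

We study dynamic programming for the infinite-horizon linear quadratic regulator (LQR). Value iteration for this problem can be started anywhere, but it may be slow. Policy iteration is fast near the solution, but it must be given a stabilizing gain. When the model is unknown, finding such a gain is a substantial part of the control problem.

Modified policy iteration, also called optimistic or generalized policy iteration, lies between the two. It is a standard scheme in reinforcement learning for control (Vrabie and Lewis 2009, Lewis et al. 2012). Each greedy gain is evaluated over a finite horizon, so the algorithm is well defined even when the gain is destabilizing. To our knowledge, it has remained open whether it converges from an arbitrary starting point, or even from the zero matrix. General principles of dynamic programming do not decide the question, since MPI can diverge for a scalar switched linear system with quadratic cost (Section 6).

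Our approach comes from risk-sensitive Markov decision processes (MDPs). Murthy, Moharrami and Srikant (2023) showed that, along MPI, the largest *ratio* between the Bellman update and the current iterate never increases. A ratio is insensitive to exponential growth of the iterates, which makes it suitable for unstable closed loops.

**Main Contributions:**

- We prove that discrete-time MPI converges under stabilizability and detectability alone, for all positive semidefinite initial matrices and all evaluation lengths (Theorem 1).
- For controllable systems, we bound the number of iterations needed to stabilize the system and to reach a given accuracy, uniformly over the evaluation lengths (Theorem 2).
- We prove global convergence of the continuous-time algorithm, known as integral generalized policy iteration, with no smallness condition on the horizon (Theorem 3).

**Paper Outline:**

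- Section 2 reviews earlier results.
- Section 3 gives the model, the assumptions and the algorithm.
- Section 4 states the theorems and outlines the argument.
- Section 5 contains the proofs.
- Section 6 gives two examples.
- Section 7 concludes.

## 2. Prior Work

### 2.1 Dynamic Programming for the LQR

Kleinman (1968) and Hewer (1971) proved that policy iteration converges from a stabilizing gain. For MPI with nonnegative costs, the standard theorem assumes that the initial function dominates its Bellman update (Bertsekas 2017; see also Luo et al. 2017). For the LQR, this assumption already forces the first greedy gain to be stabilizing.

The closest works are Lee et al. (2014) in continuous time and Chun et al. (2016) in discrete time. They analyze the algorithm considered here and identify two monotone modes of convergence, one resembling policy iteration and one resembling value iteration. Their results are local or assume matrix inequalities on the iterates. Ours include the regime in which the iterates are not monotone and the gains are not stabilizing.

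Other work avoids the stabilizing initial gain by changing the algorithm. Examples include:

- diminishing steps with resets (Bian and Jiang 2016);
- discount annealing (Perdomo et al. 2021);
- $\lambda$-policy iteration (Yang et al. 2023);
- a finite-horizon bootstrap (Wu and Zhu 2026);
- a certified switch from value iteration to policy iteration (arXiv:2612.16097).

We analyze MPI without any such safeguard.

### 2.2 Modified Policy Iteration in Finite MDPs

Puterman and Shin (1978) analyzed MPI for discounted problems. Van der Wal (1980) treated average rewards using a one-sided monotone bound on the Bellman residual. Murthy et al. (2023) developed the multiplicative version for risk-sensitive costs. They prove that the largest ratio is monotone, bound the normalized iterates, and derive a contraction.

We borrow their ratio and this plan. Their bound and their contraction use entrywise positivity of products of transition matrices. This has no counterpart here, because a map $X\mapsto F^\top XF$ never increases rank. Lemmas 2–4 and 7 take its place.

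## 3. Preliminaries

### 3.1 Linear Quadratic Regulator

The state is $x\in\mathbb R^n$, the input is $u\in\mathbb R^p$, and the running cost is $\ell(x,u)=x^\top Qx+u^\top Ru$. A gain $K$ defines the policy $u=-Kx$. We write $Q_K=Q+K^\top RK$ and use $\preceq$ for the positive semidefinite order.

In discrete time, $x_{t+1}=Ax_t+Bu_t$. For $P\succeq0$ define
$$\mathsf T_K(P)=Q_K+(A-BK)^\top P(A-BK),\qquad K(P)=(R+B^\top PB)^{-1}B^\top PA,$$
and $\mathsf T(P)=\mathsf T_{K(P)}(P)$. Completing the square gives
$$\mathsf T_K(P)=\mathsf T(P)+(K-K(P))^\top(R+B^\top PB)(K-K(P)).\tag{1}$$
Hence $\mathsf T(P)\preceq\mathsf T_K(P)$, the map $\mathsf T$ is monotone, and $\mathsf T(aP)\preceq a\mathsf T(P)$ for $a\ge1$.

In continuous time, $\dot x=Ax+Bu$. Define
$$\mathsf D_K(P)=Q_K+(A-BK)^\top P+P(A-BK),\qquad K(P)=R^{-1}B^\top P,$$
and $\mathsf D(P)=\mathsf D_{K(P)}(P)$. Then
$$\mathsf D_K(P)=\mathsf D(P)+(K-K(P))^\top R(K-K(P)).\tag{2}$$

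### 3.2 Assumptions

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable.

We use the following classical fact (Lancaster and Rodman 1995). Under Assumption 1, the Riccati equation $\mathsf T(P)=P$, respectively $\mathsf D(P)=0$, has exactly one positive semidefinite solution $P^*$. The gain $K^*=K(P^*)$ is stabilizing and optimal.

It is convenient to have a positive definite running cost. We obtain one by adding a storage function in the sense of Willems (1971). The link between detectability and strict dissipativity is known (Grüne and Guglielmi 2018), and we include the short argument.

**Lemma 1.** *Under Assumption 1, there are an LQR problem with $Q'=I$ and $R'=I$, a matrix $W\succ0$, an invertible matrix $M$, and an invertible affine map $K\mapsto K'$ with the following properties. Writing $P'=M^\top(P+W)M$,*
$$A'-B'K'=M^{-1}(A-BK)M,$$
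*and $\mathsf T'_{K'}(P')=(\mathsf T_K(P))'$, respectively $\mathsf D'_{K'}(P')=M^\top\mathsf D_K(P)M$.*

*Proof.* Choose $L$ such that $A_L=A-LQ^{1/2}$ is stable. Then $Ax+Bu=A_Lx+d$, where $d=LQ^{1/2}x+Bu$ and $|d|^2$ is at most a constant times $\ell(x,u)$.

In discrete time, let $W_0\succ0$ solve $A_L^\top W_0A_L-W_0=-2I$, and put
$$g(x,u)=(Ax+Bu)^\top W_0(Ax+Bu)-x^\top W_0x.$$
In continuous time, let $W_0\succ0$ solve $A_L^\top W_0+W_0A_L=-2I$, and put $g(x,u)=2x^\top W_0(Ax+Bu)$.

In both cases Young's inequality gives $g\le-|x|^2+b\,\ell$ for some $b>0$. Hence $\tilde\ell=\ell-g/(2b)\ge\ell/2+|x|^2/(2b)$ is positive definite in $(x,u)$. Let $W=W_0/(2b)$. Replacing $(\ell,P)$ by $(\tilde\ell,P+W)$ adds $W$ to $\mathsf T_K(P)$ and leaves $\mathsf D_K(P)$ unchanged.

Completing the square in $u$ gives an invertible substitution $x=Mx'$, $u=M_1u'-\bar Kx$ with $\tilde\ell=|x'|^2+|u'|^2$. Take $K'=M_1^{-1}(K-\bar K)M$. ∎

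The new problem is stabilizable. The transformation carries greedy gains to greedy gains and $P^*$ to the new Riccati solution. It therefore also maps runs of the following algorithm to runs for the new problem.

### 3.3 Algorithm

**Algorithm 1: Modified Policy Iteration for the LQR**

**Require:** $P_0\succeq0$, and integers $m_k\ge1$ (discrete time) or horizons $h_k>0$ (continuous time).

For $k=0,1,2,\dots$:

1. *Policy improvement.* Set $K_k=K(P_k)$ and $F_k=A-BK_k$.
2. *Partial policy evaluation.* In discrete time, set $P_{k+1}=\mathsf T_{K_k}^{m_k}(P_k)$. In continuous time, set
$$P_{k+1}=e^{F_k^\top h_k}P_ke^{F_kh_k}+\int_0^{h_k}e^{F_k^\top s}Q_{K_k}e^{F_ks}\,ds.$$

We also need the iterates inside each evaluation. Let $t_0=0$, and let $t_{k+1}=t_k+m_k$, respectively $t_k+h_k$. Starting from $X_0=P_0$, define for $t_k\le t<t_{k+1}$
$$X_{t+1}=\mathsf T_{K_k}(X_t),\qquad\text{respectively}\qquad\dot X_t=\mathsf D_{K_k}(X_t).$$
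In both cases $X_{t_k}=P_k$.

## 4. Results

**Theorem 1.** *In discrete time, let Assumption 1 hold. For every $P_0\succeq0$ and every sequence $(m_k)$ of positive integers, $P_k\to P^*$ and $K_k\to K^*$. In particular, all but finitely many $K_k$ are stabilizing.*

For the finite-time bound, suppose that $Q\succ0$ and $(A,B)$ is controllable. Fix an integer $\nu\ge1$ and a constant $c$ such that any state $x$ can be steered to any state $y$ in exactly $\nu$ steps with
$$\sum_{i=0}^{\nu-1}\ell(x_i,u_i)\le c\,(x^\top Qx+y^\top Qy).\tag{3}$$
Such a $c$ exists for $\nu=n$, and necessarily $c\ge1$. Put
$$\bar\Phi=\log\det\big(Q^{-1}\mathsf T_{K_0}(\mathsf T(P_0))\big),\qquad N=1+\nu\big(1+\lceil2c^2(2\bar\Phi+1)\rceil\big).$$

**Theorem 2.** *In this setting, for every sequence $(m_k)$ and every $k\ge N$, the gain $K_k$ is stabilizing and*
$$\big(1-e^{-k/c}\big)P^*\preceq P_k\preceq\big(1+7c\,e^{-(k-N)/(4c\nu)}\big)P^*.$$

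The quantity $\bar\Phi$ grows at most logarithmically in $\|P_0\|$. For $P_0=0$ it equals $\log\det(I+Q^{-1}A^\top QA)$. If $Q$ is singular and the problem is controllable and detectable, Theorem 2 applies to the problem given by Lemma 1.

**Theorem 3.** *In continuous time, let Assumption 1 hold, and let $0<h_-\le h_k\le h_+<\infty$ for all $k$. For every $P_0\succeq0$, $P_k\to P^*$ and $K_k\to K^*$.*

Theorem 2 is proved in Subsection 5.3. Theorems 1 and 3 are proved in Subsection 5.5.

### 4.1 Key Ideas and Proof Outline

Suppose that $\mathsf T(P_k)\preceq aP_k$ with $a\ge1$. Applying $\mathsf T_{K_k}^{m_k}$ to both sides and using (1) gives $\mathsf T(P_{k+1})\preceq aP_{k+1}$. This is the ratio monotonicity of Murthy et al. (2023) in the semidefinite order. The difficulty is to show that the best such $a$ tends to one when no upper bound on $P_k$ is available.

**Step 1: Strengthening the monotonicity.** We track the sum $\Phi_t$ of the logarithms of all eigenvalues of $X_t^{-1}X_{t+1}$ that exceed one. This potential is nonincreasing, and any decrease of $X_t^{-1}$ is paid for by a decrease of $\Phi_t$.

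**Step 2: Comparing the inverse iterates with value iteration.** A long evaluation can make $P_k$ arbitrarily large. By Step 1, however, the total damage to $P_k^{-1}$ over the whole run is at most $\bar\Phi$. By controllability, $\nu$ greedy updates with little damage bring the iterate below a fixed matrix.

**Step 3: Contracting the potential.** Over $\nu$ iterations, either the potential drops substantially or the iterate becomes bounded. In the second case the running cost makes the potential contract.

**Step 4: Bounding the iterates in continuous time.** Here a gain is greedy only for an instant, so Step 2 is unavailable. Ratio monotonicity instead gives a return difference inequality, and we use it to show that $\operatorname{tr}(B^\top P_kB)$ cannot increase once it is large.

**Step 5: Removing controllability.** On the controllable subspace the algorithm runs autonomously. The remaining blocks satisfy stable linear equations with vanishing perturbations.

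## 5. Proofs

In Steps 1–4, $(A,B)$ is controllable, $Q=I$ and $R=I$. Any controllable problem with $Q\succ0$ takes this form in the variables $Q^{1/2}x$ and $R^{1/2}u$, with the same $c$, $\nu$ and $\bar\Phi$. Steps 1–3 concern discrete time.

### 5.1 Step 1: Strengthening the monotonicity

For $X,Z\succ0$, choose a basis $v_1,\dots,v_n$ with $v_i^\top Xv_j=\delta_{ij}$ and $Zv_i=\sigma_iXv_i$. Define
$$\Phi(X,Z)=\sum_{\sigma_i>1}\log\sigma_i,\qquad E(X,Z)=\sum_{\sigma_i>1}(1-\sigma_i^{-1})\,v_iv_i^\top\succeq0.$$
Since $X^{-1}=\sum_iv_iv_i^\top$ and $Z^{-1}=\sum_i\sigma_i^{-1}v_iv_i^\top$, we have
$$Z^{-1}\succeq X^{-1}-E(X,Z),\qquad Z\preceq e^{\Phi(X,Z)}X.\tag{4}$$
By the Poincaré separation theorem, every matrix $U$ of full column rank satisfies
$$\log\det(U^\top ZU)-\log\det(U^\top XU)\le\Phi(X,Z).\tag{5}$$

**Lemma 2.** *Let $X,Z,\hat X,\hat Z\succ0$ and $O\succeq0$. Suppose that $\hat X=O+F^\top XF$ and $\hat Z\preceq O+F^\top ZF$ for some matrix $F$. Then*
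$$\Phi(\hat X,\hat Z)+\operatorname{tr}\big(O\,E(\hat X,\hat Z)\big)\le\Phi(X,Z).$$

*Proof.* Let the columns of $V$ be the basis vectors of the pair $(\hat X,\hat Z)$ whose eigenvalues exceed one. If there are none, the left side is zero. Otherwise $V^\top\hat XV=I$, and $\Sigma=V^\top\hat ZV\succ I$ is diagonal.

Put $\Omega=V^\top OV\succeq0$ and $U=FV$. Then
$$U^\top ZU\succeq\Sigma-\Omega\succ I-\Omega=U^\top XU\succeq0.$$
Thus $U$ has full column rank, and consequently $I-\Omega\succ0$. For $s\in[0,1]$ define
$$f(s)=\log\det(\Sigma-s\Omega)-\log\det(I-s\Omega).$$
By (5), $f(1)\le\Phi(X,Z)$. Since $(I-s\Omega)^{-1}\succeq(\Sigma-s\Omega)^{-1}\succ0$,
$$f''(s)=\big\|\Omega^{1/2}(I-s\Omega)^{-1}\Omega^{1/2}\big\|_F^2-\big\|\Omega^{1/2}(\Sigma-s\Omega)^{-1}\Omega^{1/2}\big\|_F^2\ge0.$$
Therefore
$$f(1)\ge f(0)+f'(0)=\log\det\Sigma+\operatorname{tr}\big(\Omega(I-\Sigma^{-1})\big).$$
The two terms on the right are $\Phi(\hat X,\hat Z)$ and $\operatorname{tr}(O\,E(\hat X,\hat Z))$. ∎

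For $t\ge1$ we have $X_t\succeq I$, so we may set $\Phi_t=\Phi(X_t,X_{t+1})$ and $E_t=E(X_t,X_{t+1})$. For $k\ge1$, let
$$\varphi_k=\Phi_{t_k}=\Phi(P_k,\mathsf T(P_k)).$$

**Lemma 3.** *We have $\Phi_1\le\bar\Phi$, and*
$$\Phi_{t+1}+\operatorname{tr}E_{t+1}\le\Phi_t\qquad(t\ge1).\tag{6}$$
*Consequently, for $k\ge1$ and $t>t_k$,*
$$X_t^{-1}\succeq\mathsf T(P_k)^{-1}-(\varphi_k-\Phi_t)I.\tag{7}$$

*Proof.* Let $t_k\le t<t_{k+1}$. Then
$$X_{t+1}=\mathsf T_{K_k}(X_t),\qquad X_{t+2}\preceq\mathsf T_{K_k}(X_{t+1}).$$
The second relation is an equality if $t+1<t_{k+1}$. Otherwise $X_{t+2}=\mathsf T(X_{t+1})$, and it follows from (1). Lemma 2 with $F=F_k$ and $O=Q_{K_k}\succeq I$ now gives (6).

Next, $X_1\succeq I$ and $X_2\preceq\mathsf T_{K_0}(\mathsf T(P_0))$. All eigenvalues of the last matrix are at least one, so $\Phi_1\le\bar\Phi$.

Finally, $X_{t_k+1}=\mathsf T(P_k)$, so (4) gives
$$X_t^{-1}\succeq\mathsf T(P_k)^{-1}-\sum_{s=t_k+1}^{t-1}E_s.$$
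Now (7) follows from $E_s\preceq(\operatorname{tr}E_s)I$ and (6). ∎

### 5.2 Step 2: Comparing the inverse iterates with value iteration

**Lemma 4.** *For every $k\ge1$,*
$$P_{k+\nu}^{-1}\succeq\big(c^{-1}-c(\varphi_k-\varphi_{k+\nu})\big)I.$$

*Proof.* Define the monotone map $\mathsf S(Y)=\mathsf T(Y^{-1})^{-1}$ on positive definite matrices. We first show that
$$\mathsf S^j(Y+\delta I)\preceq\mathsf S^j(Y)+c\delta I\qquad(0\le j\le\nu,\ \delta\ge0).\tag{8}$$
The case $j=0$ holds because $c\ge1$.

For $j\ge1$, the cost $\sum_{i<j}\ell(x_i,u_i)$ is a positive definite form in $(x_0,u_0,\dots,u_{j-1})$. Choose coordinates $\xi$ in which it equals $|\xi|^2$, and write $x_0=U_0\xi$ and $x_j=U_j\xi$. Then $U_0U_0^\top\preceq I$. The last $j$ steps of a trajectory from $0$ to $y$ satisfying (3) give a vector $\xi$ with $U_j\xi=y$ and $|\xi|^2\le c|y|^2$. Hence $U_jU_j^\top\succeq c^{-1}I$.

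By dynamic programming, $x^\top\mathsf T^j(Y^{-1})x$ is the minimum of $\xi^\top(I+U_j^\top Y^{-1}U_j)\xi$ subject to $U_0\xi=x$. With $H=Y+U_jU_j^\top$, the Woodbury identity gives
$$\mathsf S^j(Y)=U_0(I+U_j^\top Y^{-1}U_j)^{-1}U_0^\top=U_0U_0^\top-U_0U_j^\top H^{-1}U_jU_0^\top.$$
Since $H+\delta I\preceq(1+c\delta)H$, we have $H^{-1}-(H+\delta I)^{-1}\preceq c\delta H^{-1}$. Together with $U_j^\top H^{-1}U_j\preceq I$, this proves (8).

By (7), $\mathsf S(P_i^{-1})\preceq P_{i+1}^{-1}+(\varphi_i-\varphi_{i+1})I$. For $k\le i<k+\nu$, monotonicity and (8) yield
$$\mathsf S^{k+\nu-i}(P_i^{-1})\preceq\mathsf S^{k+\nu-i-1}(P_{i+1}^{-1})+c(\varphi_i-\varphi_{i+1})I.$$
Summing over $i$ gives $\mathsf S^\nu(P_k^{-1})\preceq P_{k+\nu}^{-1}+c(\varphi_k-\varphi_{k+\nu})I$. Taking $y=0$ in (3) shows that $\mathsf T^\nu(P)\preceq cI$ for every $P\succeq0$. Hence $\mathsf S^\nu(P_k^{-1})\succeq c^{-1}I$. ∎

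### 5.3 Step 3: Contracting the potential

**Lemma 5.** *Let $\psi(\varphi)=\varphi e^{c\varphi}$. Then $\psi(\varphi_{k+\nu})\le e^{-1/(2c)}\psi(\varphi_k)$ for every $k\ge1$.*

*Proof.* Write $\varphi=\varphi_{k+\nu}$, $\delta=\varphi_k-\varphi$ and $t=t_{k+\nu}$. We may assume $\varphi>0$. The vectors defining $E_t$ satisfy $|v_i|^2\ge\lambda_{\min}(P_{k+\nu}^{-1})$. Also,
$$\sum_{\sigma_i>1}(1-\sigma_i^{-1})\ge1-\prod_{\sigma_i>1}\sigma_i^{-1}=1-e^{-\varphi}\ge\frac{\varphi}{1+\varphi}.$$
By (6) and Lemma 4,
$$\delta\ge\operatorname{tr}E_t\ge(c^{-1}-c\delta)\frac{\varphi}{1+\varphi}.$$
Rearranging and using $c\ge1$ gives $\delta\ge\delta_0:=\varphi/(c+2c^2\varphi)$. Since $\delta_0/\varphi\le1$,
$$\log\frac{\psi(\varphi_k)}{\psi(\varphi)}\ge\log\Big(1+\frac{\delta_0}{\varphi}\Big)+c\delta_0\ge\frac{\delta_0}{2\varphi}+c\delta_0=\frac1{2c}.\qquad∎$$

**Proof of Theorem 2.** Let $j_0=\lceil2c^2(2\bar\Phi+1)\rceil$, so that $N=1+\nu(j_0+1)$. We use Lemmas 3 and 5, and the inequality $x\le e^{x-1}$ at $x=c\bar\Phi$ and at $x=c$. For $i\ge0$ they give
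$$\varphi_{1+(j_0+i)\nu}\le\bar\Phi\,e^{c\bar\Phi-(j_0+i)/(2c)}\le\frac{e^{-1-c}}{c}\,e^{-i/(2c)}\le\frac{e^{-i/(2c)}}{4c^2}.$$
Since $\varphi_k$ is nonincreasing, this and Lemma 4 imply
$$\varphi_k\le\frac{e^{-(k-N)/(2c\nu)}}{4c^2},\qquad P_k\preceq\frac{4c}{3}I\qquad(k\ge N).\tag{9}$$

*Stability.* For $k\ge N$, (4) and (9) give $\mathsf T(P_k)-P_k\preceq2\varphi_kP_k\preceq\frac23I$. Hence
$$F_k^\top P_kF_k\preceq\mathsf T(P_k)-I\preceq P_k-\tfrac13I,$$
and $F_k$ is stable.

*Lower bound.* Let $\rho=1-1/c$ and $F^*=A-BK^*$. Since $I\preceq P^*=\mathsf T^\nu(P^*)\preceq cI$, we have $F^{*\top}P^*F^*\preceq P^*-I\preceq\rho P^*$. It follows that
$$\begin{aligned}
\mathsf T((1+a)P^*)&\preceq P^*+aF^{*\top}P^*F^*\preceq(1+\rho a)P^*&&(a\ge0),\\
\mathsf T((1-a)P^*)&\succeq(1-a)P^*+aI\succeq(1-\rho a)P^*&&(0\le a\le1).
\end{aligned}\tag{10}$$
The second line uses $\mathsf T_K((1-a)P^*)=(1-a)\mathsf T_K(P^*)+aQ_K$. Therefore
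$$X_t\succeq\mathsf T^t(0)\succeq(1-\rho^t)P^*.\tag{11}$$
Since $t_k\ge k$ and $\rho\le e^{-1/c}$, the lower bound follows.

*Upper bound.* For $i\ge N$, (9) gives $I\preceq2cP_{i+1}^{-1}$. So (7) implies
$$P_{i+1}\preceq\big(1+2c(\varphi_i-\varphi_{i+1})\big)\mathsf T(P_i).$$
Iterating, we get $P_k\preceq e^{2c\varphi_i}\mathsf T^{k-i}(P_i)$ for $k\ge i\ge N$.

Take $j=\lfloor(k-N)/2\rfloor$, $i=N+j$ and $\varepsilon=e^{-j/(2c\nu)}$. We have $P_i\preceq(1+2c)P^*$ and $\rho^{k-i}\le\varepsilon$. By (9) and (10),
$$P_k\preceq e^{\varepsilon/(2c)}(1+2c\varepsilon)P^*\preceq(1+\varepsilon/c)(1+2c\varepsilon)P^*\preceq(1+5c\varepsilon)P^*.$$
Finally, $\varepsilon\le e^{1/4}e^{-(k-N)/(4c\nu)}$ and $5e^{1/4}<7$. ∎

Since $\varphi_k\to0$ and $\mathsf T(P_k)\to P^*$, (7) and (11) also show that $X_t\to P^*$.

### 5.4 Step 4: Bounding the iterates in continuous time

Along any trajectory, $x(0)=x(s)-\int_0^s(Ax+Bu)\,dr$. Averaging over $s\in[0,h_-]$ and applying the Cauchy–Schwarz inequality gives a constant $\beta>0$ with $\int_0^{h_-}\ell(x,u)\,ds\ge\beta|x(0)|^2$. Thus the integral in Algorithm 1 is at least $\beta I$, and $P_k\succeq\beta I$ for $k\ge1$.

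The continuous-time analogue of the largest ratio is
$$\lambda_k=\min\{\lambda\ge0:\mathsf D(P_k)\preceq\lambda P_k\}\qquad(k\ge1).$$

**Lemma 6.** *For $k\ge1$, we have $\dot X_t\preceq\lambda_kX_t$ on $[t_k,t_{k+1})$, and $\lambda_{k+1}\le(1-\beta/\|P_{k+1}\|)\lambda_k$.*

*Proof.* For $t=t_k+s$ with $0\le s\le h_k$, we have $\mathsf D_{K_k}(X_t)=e^{F_k^\top s}\mathsf D(P_k)e^{F_ks}$. Hence
$$\lambda_kX_t-\mathsf D_{K_k}(X_t)=e^{F_k^\top s}\big(\lambda_kP_k-\mathsf D(P_k)\big)e^{F_ks}+\lambda_k\int_0^se^{F_k^\top r}Q_{K_k}e^{F_kr}\,dr.$$
Both terms are positive semidefinite, which proves the first claim. At $s=h_k$, the identity and (2) give $\mathsf D(P_{k+1})\preceq\lambda_k(P_{k+1}-\beta I)$, which proves the second. ∎

**Lemma 7.** *The sequence $(P_k)$ is bounded.*

*Proof.* Let $b_k=\operatorname{tr}(B^\top P_kB)$ and $\mu=1+\lambda_1/2$. Fix $k\ge1$, and write $P=P_k$, $K=B^\top P$, $h=h_k$ and $G=F_k-\mu I$. Since $\lambda_k\le\lambda_1$,
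$$G^\top P+PG+K^\top K+I\preceq-2P.\tag{12}$$
In particular, every eigenvalue of $G$ has real part at most $-1$.

*(a) Reduction to the input energy.* Put
$$z(s)=e^{Gs}B,\qquad v=\operatorname{tr}(z^\top Pz),\qquad w=\|z\|_F^2+\|Kz\|_F^2.$$
Multiplying (12) by $P^{-1}$ on both sides gives $GP^{-1}+P^{-1}G^\top+BB^\top\preceq0$. Therefore $\int_0^\infty zz^\top ds\preceq P^{-1}$, and so
$$\int_0^\infty v\,ds\le n,\qquad\int_0^\infty\|z\|_F^2\,ds\le n/\beta.$$
Inequality (12) also gives $v'\le-w\le0$, whence $v(h)\le n/h$. Integrating by parts,
$$\begin{aligned}
b_{k+1}&=e^{2\mu h}v(h)+\int_0^he^{2\mu s}w\,ds\\
&\le e^{2\mu h}v(h)+\int_0^hw\,ds-\int_0^h(e^{2\mu s}-1)v'\,ds\\
&=v(h)+\int_0^hw\,ds+2\mu\int_0^he^{2\mu s}v\,ds\\
&\le C+\int_0^\infty\|Kz\|_F^2\,ds,
\end{aligned}\tag{13}$$
where $C=n(1/h_-+1/\beta+2\mu e^{2\mu h_+})$ does not depend on $k$.

*(b) A return difference inequality.* Let $\Theta(\omega)=I-K(i\omega I-G)^{-1}B$. Following Kalman (1964), evaluate (12) at $x=(i\omega I-G)^{-1}Bd$ for $d\in\mathbb C^p$. Since $Gx=i\omega x-Bd$, we obtain $|Kx|^2-2\operatorname{Re}(d^*Kx)\le0$, which says that $|\Theta d|\le|d|$. All singular values of $\Theta$ therefore lie in $[0,1]$, and
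$$\operatorname{tr}(I-\Theta^*\Theta)\ge1-|\det\Theta|^2\ge0.$$

The function $s\mapsto\operatorname{tr}(Ke^{G|s|}B)$ is continuous and integrable, and it equals $b_k$ at $s=0$. Its Fourier transform is $2\operatorname{Re}\operatorname{tr}(I-\Theta(\omega))=O(\omega^{-2})$. Moreover,
$$\|I-\Theta\|_F^2=2\operatorname{Re}\operatorname{tr}(I-\Theta)-\operatorname{tr}(I-\Theta^*\Theta).$$
By Plancherel's theorem and Fourier inversion, (13) yields
$$b_{k+1}\le b_k+C-\frac1{2\pi}\int_{\mathbb R}\big(1-|\det\Theta(\omega)|^2\big)\,d\omega.\tag{14}$$

*(c) The sequence $b_k$ is bounded.* By Sylvester's determinant identity,
$$\det\Theta(\omega)=\frac{\det((i\omega+\mu)I-A)}{\det(i\omega I-G)}.$$
The numerator does not depend on $k$. The eigenvalues of $G$ have real parts at most $-1$ and sum to $\operatorname{tr}A-b_k-n\mu$. Hence the denominator has modulus at least $(b_k-\operatorname{tr}A)/n$.

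So there is a constant $b^*$, independent of $k$, such that $b_k\ge b^*$ implies $|\det\Theta(\omega)|^2\le\frac12$ for $|\omega|\le2\pi C$. By (14), $b_{k+1}\le b_k$ whenever $b_k\ge b^*$, and $b_{k+1}\le b_k+C$ always. Thus $b_k\le\bar b:=\max(b_1,b^*+C)$ for all $k\ge1$.

*(d) Conclusion.* Since $PBB^\top P\preceq\bar bP$ and $\mathsf D(P)\preceq\lambda_1P$, we have $A^\top P+PA\preceq(\lambda_1+\bar b)P$. Hence
$$\operatorname{tr}\Big(P\int_0^1e^{As}BB^\top e^{A^\top s}\,ds\Big)\le\bar b\,e^{\lambda_1+\bar b}.$$
The integral is positive definite by controllability, so this bounds $P$ independently of $k$. ∎

**Lemma 8.** *In continuous time, $X_t\to P^*$.*

*Proof.* By Lemmas 6 and 7, $\lambda_k\to0$ geometrically. Let $\Lambda(t)$ be the integral over $[t_1,t]$ of the function that equals $\lambda_k$ on $[t_k,t_{k+1})$. Then $\Lambda(t)$ has a finite limit, and $e^{-\Lambda(t)}X_t\succeq0$ is nonincreasing by Lemma 6. Thus $X_t$ converges to some $P_\infty\succeq0$, and $F_k\to F_\infty=A-BK(P_\infty)$.

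For each $s\in[0,h_-]$,
$$0=\lim_{k\to\infty}(X_{t_k+s}-P_k)=\int_0^se^{F_\infty^\top r}\,\mathsf D(P_\infty)\,e^{F_\infty r}\,dr.$$
Differentiating at $s=0$ gives $\mathsf D(P_\infty)=0$, so $P_\infty=P^*$. ∎

### 5.5 Step 5: Removing controllability

**Proof of Theorems 1 and 3.** By Lemma 1 we may assume $Q\succ0$, so that $P^*\succ0$. Choose a basis that is orthonormal for $P^*$ and whose first vectors span the controllable subspace. In this basis $P^*=I$ and
$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},$$
where $(A_{11},B_1)$ is controllable and blocks may be empty. For $F^*=A-BK^*$, the Riccati equation gives
$$\|F^*\|<1,\qquad\text{respectively}\qquad F^*+F^{*\top}\prec0.\tag{15}$$
The diagonal blocks $F^*_{11}$ and $A_{22}$ inherit this property.

Let $\Delta(t)=X_t-P^*$. For $t_k\le t<t_{k+1}$, write $J=(J_1\ \ J_2)=K_k-K^*$ and $F=F_k=F^*-BJ$.

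The $(1,1)$ block of $X_t$ and the first block of $K_k$ form a run of Algorithm 1 for the problem $(A_{11},B_1,Q_{11},R)$, whose Riccati solution is $P^*_{11}$. By Steps 3 and 4, $\Delta_{11}(t)\to0$. Hence $J_1\to0$ and $F_{11}\to F^*_{11}$.

Direct calculation gives
$$J=(R+B^\top P_kB)^{-1}B^\top\Delta(t_k)F^*,\qquad\text{respectively}\qquad J=R^{-1}B^\top\Delta(t_k).$$
With $y(t)=\|\Delta_{12}(t)\|$, it follows that $\|J_2\|$ and $\|F_{12}\|$ are $O(1+y(t_k))$.

Let $\Gamma=R+B^\top P^*B$. By (1) and (2) at $P^*$,
$$\Delta(t+1)=F^\top\Delta(t)F+J^\top\Gamma J,\qquad\text{respectively}\qquad\dot\Delta=F^\top\Delta+\Delta F+J^\top RJ.\tag{16}$$
The $(1,2)$ blocks of these equations are
$$\begin{aligned}
\Delta_{12}(t+1)&=F_{11}^\top\Delta_{12}A_{22}+\big[F_{11}^\top\Delta_{11}F_{12}+J_1^\top\Gamma J_2\big],\\
\dot\Delta_{12}&=F_{11}^\top\Delta_{12}+\Delta_{12}A_{22}+\big[\Delta_{11}F_{12}+J_1^\top RJ_2\big].
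\end{aligned}$$
Each bracket has norm $o(1)(1+y(t_k))$. By (15), the linear part contracts at a uniform exponential rate $\theta>0$ for large $t$. Variation of constants gives, for all large $\tau$ and all $t\ge\tau$,
$$y(t)\le e^{-\theta(t-\tau)}y(\tau)+\varepsilon(\tau)\Big(1+\sup_{s\le t}y(s)\Big),$$
where $\varepsilon(\tau)\to0$ as $\tau\to\infty$. Choosing $\tau$ with $\varepsilon(\tau)\le\frac12$ shows that $y$ is bounded. Letting $t\to\infty$ and then $\tau\to\infty$ shows that $y(t)\to0$.

Hence $J\to0$ and $F_k\to F^*$. By (15), equation (16) is then eventually a uniformly contracting linear equation with vanishing input. Therefore $\Delta(t)\to0$. ∎

## 6. Examples

**The iterates need not be monotone.** Let $A$ be invertible with spectral radius greater than one. Take $Q=I$, $P_0=0$ and $p<n$. Then $K_0=0$ and $P_1=\sum_{j<m_0}(A^j)^\top A^j$, which is arbitrarily large when $m_0$ is large. The residual $\mathsf T(P_1)-P_1$ equals $(A^{m_0})^\top A^{m_0}\succ0$ minus a matrix of rank at most $p$. So the classical condition $\mathsf T(P)\preceq P$ fails at both $P_0$ and $P_1$. If the system is controllable, Theorem 2 nevertheless gives the same bound for every $m_0$.

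**Ratio monotonicity alone does not suffice.** Consider a scalar system with two modes and running cost $x^2$. From mode 1 the state moves to $\sqrt2\,x$ in mode 2. From mode 2 the controller either keeps $x$ and moves to mode 1, or moves to $x/\sqrt2$ and stays in mode 2. On value functions $(p_1x^2,p_2x^2)$, the Bellman operator is
$$\mathsf T(p_1,p_2)=\big(1+2p_2,\ 1+\min(p_1,p_2/2)\big),$$
and the optimal value is $(5,2)$.

Run MPI with $m_k=2$ from $(0,4)$. Whenever $p_1<p_2/2$, the first action is the unique greedy one, and one iteration maps $(p_1,p_2)$ to $(2p_1+3,\,2p_2+2)$. By induction, the $k$th iterate is
$$(3\cdot2^k-3,\ 6\cdot2^k-2).$$
The largest ratio decreases to $4$, and the iterates diverge. Theorem 1 shows that the LQR admits no such periodic trap, even without an aperiodicity transformation.

## 7. Conclusion

Modified policy iteration solves the LQR from every positive semidefinite initial matrix, under the classical assumptions of stabilizability and detectability. In discrete time the evaluation lengths are arbitrary, and for controllable systems the iteration bound does not depend on them.

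Two extensions remain open. Our continuous-time proof needs horizons bounded away from zero and infinity. Lemma 2 uses the fact that policy evaluation involves a single congruence $X\mapsto F^\top XF$, so it does not cover multiplicative noise or Markov jump systems.
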